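\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theor}{Theorem}[section]
\newtheorem{cor}[theor]{Corollary}
\newtheorem{proposition}[theor]{Proposition}
\newtheorem{lemma}[theor]{Lemma}
\newtheorem{assumption}[theor]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cH}{\mathcal H}
\newcommand{\jx}{\langle\xi\rangle}
\newcommand{\tU}{\widetilde U}

\begin{document}

\title{Joint cross-validation and the information bound in single-index models with rough links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard estimator in single-index regression minimizes a leave-one-out kernel criterion jointly in the index and the bandwidth. Its classical theory uses a twice differentiable link, a trimming, and a search confined near the unknown optimum. We study the untrimmed global minimizer of the least-squares criterion. We assume bounded covariates with a regular density, errors with all moments and a variance depending on the index, and a kernel with exponential tails. If the link has one square-integrable derivative, the estimator is asymptotically normal. It attains the single-index information bound when the variance is constant, and a two-step version attains it when the variance is a known function of the mean and a parameter. If the link has no such derivative, the information is infinite. We prove that the same estimator then has error $o_P(n^{-1/2})$, provided the design density is sufficiently smooth and the kernel is of Mat\'ern type. Here the link may be any bounded measurable function that has a square-integrable derivative near the two ends of its domain.
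\end{abstract}

\section{Introduction}

A single-index model states that $E(Y\mid Z)=r(Z^T\theta_0)$ for an unknown unit vector $\theta_0\in\R^d$ and an unknown link $r$. A kernel estimator of $\theta_0$ needs a bandwidth. H\"ardle, Hall and Ichimura (1993) proposed to obtain the index and the bandwidth from one cross-validation criterion. This paper asks for which links that rule works.

Poisson regression with multiplicative unobserved heterogeneity illustrates the question. There the conditional variance is $r(1+\alpha_0r)$, where $r$ is the expected count. The expected count may have a kink or a cusp, or it may jump when the index crosses a threshold. The reason for leaving $r$ unspecified is that such features are not known in advance. An automatic rule ought to work without being told whether they are present.

The classical results exclude them. H\"ardle, Hall and Ichimura (1993) take a twice differentiable link, a bandwidth of order $n^{-1/5}$ and an index within $O(n^{-1/2})$ of $\theta_0$; see also Ichimura (1993) and Xia and Li (1999). Delecroix, Hristache and Patilea (2006) and Hristache, Li and Patilea (2016) allow more general criteria and larger search sets. The latter paper, which is our starting point, treats pseudo-likelihoods for a variance known up to a parameter. It requires Lipschitz second derivatives, a bandwidth between $n^{-1/4}$ and $n^{-1/8}$, and a shrinking neighborhood of $\theta_0$. It also trims the sample, which costs efficiency.

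We consider the least-squares criterion without trimming, minimized over all directions and all bandwidths $h\ge1/n$. Throughout, the covariates are bounded and have a regular density, the errors have all moments and a variance depending on the index, and the kernel has exponential tails. Our first result is that the estimator has the classical normal limit whenever the link belongs to the Sobolev space $H^1$. Up to the behavior of $r$ at the ends of its domain, this is just the condition that the information matrix exists. The limit variance is the single-index information bound if the errors are homoscedastic. A two-step version reaches the untrimmed bound in the model of Hristache, Li and Patilea (2016), again for every nonconstant link in $H^1$.

Our second result concerns links outside $H^1$, for which the information is infinite. The selected bandwidth may then be far too small for the usual expansions, and it need not have a rate. We prove that $\sqrt n(\widehat\theta-\theta_0)\to0$ in probability. This requires a sufficiently smooth design density and a Mat\'ern kernel. The link must be bounded and must be in $H^1$ near the two ends of its domain. \emph{In between, it may be any measurable function.} So, within this class and under homoscedasticity, one estimator with no tuning constant attains the information bound at every nonconstant link, the bound being zero when the information is infinite.

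Statements of this kind are modeled on two theorems of Stone. The location estimator of Stone (1975) is efficient for every symmetric law, including those with infinite information. The cross-validated bandwidth of Stone (1984) is optimal for every bounded density. For single-index models, efficiency results for other procedures include Cui, H\"ardle and Zhu (2011), Kuchibhotla and Patra (2020) and Xu, Jia, Chen and Chen (2026). Average derivatives (Powell, Stock and Stoker (1989)) shift the differentiation from the link to the design, but are not efficient in general. Rates for the index with monotone links are given by Balabdaoui, Durot and Jankowski (2019), and with links of locally bounded variation by Saidi and Kuchibhotla (2026), for other estimators. Conn and Li (2019) prove oracle prediction rates for cross-validated bandwidth matrices. We have not found in this literature an estimator shown to attain the bound over all links of the class considered here.

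Section \ref{s2} defines the estimator and explains the method. Section \ref{s3} states the asymptotic results. Section \ref{s4} gives the two-step procedure and Section \ref{s5} concludes. Assumptions and proofs are in the Appendix.

\section{Semiparametric estimation by joint cross-validation}\label{s2}

\subsection{The model and its information}

Let $(Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(Y,Z)$. Let $O$ be a $d\times(d-1)$ matrix whose columns complete $\theta_0$ to an orthonormal basis. Put
\[
T=Z^T\theta_0,\qquad U=O^TZ,\qquad m(t)=E(U\mid T=t),\qquad \tU=U-m(T).
\]
The model is
\begin{equation}\label{model}
Y=r(T)+e,\qquad E(e\mid Z)=0,\qquad E(e^2\mid Z)=\sigma^2(T).
\end{equation}
The index $T$ has density $f$ and support $[a,b]$. We write $r\in H^1$ if $r$ agrees almost everywhere on $(a,b)$ with an absolutely continuous function whose derivative is square-integrable. For such a link, the single-index information bound (Newey and Stoker (1993)) is
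\begin{equation}\label{bound}
\mathcal K=\big\{E\big[\sigma^{-2}(T)\,r'(T)^2\,\tU\tU^T\big]\big\}^{-1}.
\end{equation}
If $r$ fails to be in $H^1$ on a compact subinterval of $(a,b)$, then $s^{-2}\int\{r(t+s)-r(t)\}^2f(t)dt\to\infty$ as $s\to0$. In that case we say that the information is infinite and put $\mathcal K=0$.

For example, the cusp $|t|^\gamma$ is in $H^1$ if and only if $\gamma>1/2$. Step functions, the Cantor function, nowhere differentiable functions and indicators of fat Cantor sets are not in $H^1$.

\subsection{The semiparametric estimator}

The direction $\theta$ and the bandwidth $h$ enter the Nadaraya--Watson estimator only through $\beta=\theta/h$. For a kernel $K$, define
\[
W_{ii}(\beta)=0,\qquad W_{ij}(\beta)=\frac{K(\beta^T(Z_i-Z_j))}{\sum_{l\ne i}K(\beta^T(Z_i-Z_l))},\quad j\neq i,
\]
and
\begin{equation}\label{crit}
\CV_w(\beta)=\frac1n\sum_{i=1}^nw_n(Z_i)\Big\{Y_i-\sum_jW_{ij}(\beta)Y_j\Big\}^2 .
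\end{equation}
The main case is $w_n\equiv1$, for which we write $\CV$. Other weights are needed only in Section \ref{s4}. Let $\widehat\beta$ be any measurable minimizer of \eqref{crit} over $|\beta|\le n$, and set
\[
\widehat\theta=\widehat\beta/|\widehat\beta|,\qquad \widehat h=1/|\widehat\beta|.
\]
The criterion is even in $\beta$, and we choose the sign so that $\widehat\theta^T\theta_0\ge0$.

\subsection{Methodology}

This subsection is heuristic. Write $\beta=(\theta_0+O\delta)/h$, and let $\cI(h)$ be, roughly, the squared $L_2$ norm of the derivative of $r$ smoothed at scale $h$. The curvature of $\CV$ in $\delta$ is of order $\cI(h)$. Its gradient at $\delta=0$ has variance of order
\[
n^{-1}\{\cI(h)+(nh^3)^{-1}\},
\]
the second term being the noise in the derivative of the smoother. The danger is a bandwidth so small that this noise dominates.

Cross-validation does not select such a bandwidth. Doubling $h$ lowers the variance of the smoother by a multiple of $1/(nh)$. It raises the squared bias by at most a multiple of $h^2\cI(h)$, whatever the link. At the minimizer, therefore,
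\begin{equation}\label{self}
(n\widehat h^3)^{-1}\le C\,\cI(\widehat h).
\end{equation}
If $r\notin H^1$, then $\cI(\widehat h)\to\infty$, and \eqref{self} suggests an error of smaller order than $n^{-1/2}$. If $r\in H^1$, the squared bias is $o(h^2)$. Then $n\widehat h^3\to\infty$ and the noise term disappears.

Three difficulties remain. First, both divergences can be arbitrarily slow, so the gradient must be bounded uniformly in $h$ without losing a logarithm. Second, there is a bias: tilting $\theta$ moves the point $t$ by $\delta^Tm(t)$ on average, and this stretches the bandwidth. Third, for a rough link the part of $r$ finer than $h$ may contribute much more to $\CV$ than all the terms above. We must show that a tilt increases the criterion although this part is never fitted. We do so with a G\aa rding inequality.

\section{Asymptotic results}\label{s3}

For $r\in H^1$ and the limit $w$ of the weights in Assumption \ref{aw}, define
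\[
J=E\big[w(T)r'(T)^2\tU\tU^T\big],\qquad I=E\big[w(T)^2\sigma^2(T)r'(T)^2\tU\tU^T\big].
\]
Both matrices are positive definite, because $r$ is not constant and $U$ has a density given $T$.

\begin{theor}\label{t1}
Suppose that Assumptions \ref{am}--\ref{aw} hold and that $r\in H^1$. Then $n\widehat h^3\to\infty$ and $n\widehat h^6\to0$ in probability, and
\[
\sqrt n\,O^T\widehat\theta=J^{-1}\frac1{\sqrt n}\sum_{i=1}^nw(T_i)r'(T_i)\tU_ie_i+o_P(1)\overset{\mathcal D}\longrightarrow\mathcal N(0,J^{-1}IJ^{-1}).
\]
If $w\sigma^2$ is constant, the limit variance is $\mathcal K$.
\end{theor}

\begin{theor}\label{t2}
Suppose that Assumptions \ref{am}, \ref{ad} and \ref{ar} hold, that $w_n\equiv1$, and that $r\notin H^1$. Then $\sqrt n(\widehat\theta-\theta_0)\to0$ in probability.
\end{theor}

The two theorems concern the same estimator, so they can be combined.

\begin{cor}
Suppose that Assumptions \ref{am}, \ref{ad} and \ref{ar} hold and that $w_n\equiv1$. In particular, $r$ is any bounded nonconstant measurable function that is in $H^1$ near $a$ and near $b$. Then $\widehat\theta$ is $\sqrt n$-consistent. If $\sigma^2$ is constant, $\sqrt n\,O^T\widehat\theta\overset{\mathcal D}\longrightarrow\mathcal N(0,\mathcal K)$.
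\end{cor}

The selected pair is also optimal for fitting the regression. This is a version of the results of H\"ardle and Marron (1985) and Li (1987). Let $L(\beta)=n^{-1}\sum_iw_n(Z_i)\{\sum_jW_{ij}(\beta)Y_j-r(T_i)\}^2$.

\begin{proposition}\label{p1}
Under Assumptions \ref{am}--\ref{aw}, with no smoothness condition on $r$, we have $\widehat\theta\to\theta_0$, $L(\widehat\beta)\to0$ and $L(\widehat\beta)/\min_{|\beta|\le n}L(\beta)\to1$, in probability.
\end{proposition}

When the information is finite, the criterion itself yields confidence regions.

\begin{proposition}\label{p2}
Under the conditions of Theorem \ref{t1}, if $w\sigma^2$ is constant, then
\[
n\Big\{\min_{0\le s\le n}\CV_w(s\theta_0)-\CV_w(\widehat\beta)\Big\}\Big/\CV_w(\widehat\beta)\overset{\mathcal D}\longrightarrow\chi^2_{d-1}.
\]
\end{proposition}

\section{Two-step estimation with a variance function}\label{s4}

Suppose now that $\sigma^2(T)=g(r(T),\alpha_0)$ with $g$ known. Truncate $g$ to an interval $[c,1/c]$ that contains the range of $\sigma^2$. Assume that the truncated function is continuous, and Lipschitz in its first argument uniformly for $\alpha$ near $\alpha_0$.

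\medskip\noindent\textbf{STEP 1.} Use the first $\lfloor n^{0.9}\rfloor$ observations. Compute the unweighted estimator $\widetilde\theta$ and a consistent estimator $\widetilde\alpha$ of $\alpha_0$. Compute also the Nadaraya--Watson estimator $\widetilde r$ of $Y$ on $Z^T\widetilde\theta$ with bandwidth $1/\log n$.

\medskip\noindent\textbf{STEP 2.} On the remaining observations, minimize \eqref{crit} with $w_n(z)=1/g(\widetilde r(z^T\widetilde\theta),\widetilde\alpha)$.

\medskip
For $g(r,\alpha)=r(1+\alpha r)$ one may take $\widetilde\alpha=\sum\{(Y_i-\widehat r_i)^2-\widehat r_i\}/\sum\widehat r_i^2$, as in Hristache, Li and Patilea (2016), where $\widehat r_i$ are the cross-validated fits of Step 1. It is consistent by Proposition \ref{p1}.

\begin{cor}\label{c2}
Suppose that Assumptions \ref{am}--\ref{ak} and the conditions of this section hold, and that $r\in H^1$. Then the estimator of Step 2 satisfies $\sqrt n\,O^T\widehat\theta\overset{\mathcal D}\longrightarrow\mathcal N(0,\mathcal K)$, and Proposition \ref{p2} applies to it.
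\end{cor}

\noindent\emph{Remark.} The matrix $\mathcal K$ is the bound for the conditional mean restriction, with no loss from trimming. A model that also uses the variance equation as a restriction can have a smaller bound, which we do not claim to attain.

\section{Conclusion}\label{s5}

Under our conditions on the design, the errors and the kernel, joint cross-validation needs no smoothness of the link in the interior of its domain. The bandwidth that is best for prediction keeps the noise in the derivative of the smoother from dominating the information that the link provides.

The results hold at each fixed distribution, and we claim no uniformity over links. They do not cover discrete or unbounded covariates, compactly supported or Gaussian kernels, or nonquadratic pseudo-likelihoods. When the information is infinite we treat only the unweighted criterion, and we do not determine the exact rate.

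\appendix

\section{Appendix: Assumptions}

\begin{assumption}\label{am}
Model \eqref{model} holds. The link is bounded, measurable and not almost everywhere constant on $(a,b)$. The function $\sigma^2$ is bounded away from zero, and $E(|e|^q\mid Z)$ is bounded for every $q$.
\end{assumption}

\begin{assumption}\label{ad}
We have $d\ge2$. The vector $Z$ has a bounded density $p$ with compact convex support, and $p$ is continuous and positive in the interior of the support. The density $f$ is H\"older continuous on $\R$, and $f(t)\ge c\{(t-a)(b-t)\}^{\gamma_0}$ on $[a,b]$ for some $c,\gamma_0>0$. The function $m$ is Lipschitz on $(a,b)$.
\end{assumption}

\begin{assumption}\label{ak}
The kernel is an even, positive probability density of class $C^3$. It satisfies $|K^{(j)}|\le CK$ for $j\le3$, and $K(x+y)\le Ce^{-cy}K(x)$ for $x,y\ge0$. Its Fourier transform $\kappa$ is nonincreasing on $[0,\infty)$.
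\end{assumption}

\begin{assumption}\label{aw}
The weights $w_n$ are nonrandom and take values in a fixed compact subset of $(0,\infty)$. There are functions $\bar w_n$, converging in measure on $(a,b)$ to a function $w$, such that $\sup_z|w_n(z)-\bar w_n(z^T\theta_0)|=O(n^{-1/3})$.
\end{assumption}

\begin{assumption}\label{ar}
(a) The kernel has Fourier transform $\kappa(\xi)=(1+\xi^2)^{-k}$, for an integer $k\ge4$. (b) We have $p\in C^\nu(\R^d)$, where $\nu$ is a sufficiently large integer depending only on $k$. (c) The link is in $H^1$ on $(a,a')$ and on $(b',b)$, for some $a'>a$ and $b'<b$.
\end{assumption}

The logistic kernel satisfies Assumption \ref{ak}. So does the Mat\'ern kernel of Assumption \ref{ar}(a), which is $e^{-|x|}$ times a polynomial in $|x|$ with positive coefficients. For it, $|K^{(j)}|\le CK$ for all $j\le2k-2$. Assumption \ref{ad} holds for the density $(1-|z|^2)_+^\lambda$, $\lambda\ge0$, times any smooth positive function. Such densities satisfy Assumption \ref{ar}(b) if $\lambda>\nu$.

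\section{Appendix: Technical lemmas}

\subsection*{Notation and tools}

The constants $c,C$ may change from line to line. Inequalities between random quantities are meant to hold for all the indicated parameters at once, with probability tending to one. We write $X\prec x$ if $|X|\le n^\epsilon x$ in this sense for every $\epsilon>0$. Let $P_n$ be the empirical measure and $\|\cdot\|_P$ the norm of $L_2(P)$. We use three standard facts.

\begin{itemize}
\item[(T1)] (Whittle (1960).) Let $e_i$ be independent and centered, with bounded moments of all orders. The $L_q$ norms of $\sum a_ie_i$ and $\sum a_{ij}(e_ie_j-Ee_ie_j)$ are at most $C_q(\sum a_i^2)^{1/2}$ and $C_q(\sum a_{ij}^2)^{1/2}$. Hence these sums are $\prec$ the corresponding square roots.
\item[(T2)] (Rosenthal's inequality; see Burkholder (1973).) If $|g|\le C(1+Y^2)$, then $(P_n-P)g\prec n^{-1/2}\|g\|_P+n^{-1}$.
\item[(T3)] (Sobolev's inequality.) On an interval $[h_1,h_2]$ with $h_2\geq2h_1$,
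\[
\sup|X(h)|^2\le C\int_{h_1}^{h_2}(|X|^2+|h\partial_hX|^2)\,dh/h.
\]
In particular, if $E(|X|^2+|h\partial_hX|^2)\le C/(n^2h^3)$, then $\sup_h|X(h)|/\psi(nh^3)=O_P(n^{-1/2})$, where $\psi(x)=x^{-1/4}+x^{-3/4}$. To see this, sum over dyadic intervals.
\end{itemize}
At a fixed parameter, the $\prec$ bounds in (T1) and (T2) fail with probability smaller than any power of $n$. The quantities that we bound uniformly are Lipschitz in the parameters, with constants at most $n^C\max_i(1+Y_i^2)$. Uniformity thus follows from a union bound over a net of polynomial size, and we do not repeat this step.

Put $\mu=(r(T_i))_i$, $A=\mathrm{Id}-W$, $w_i=w_n(Z_i)$ and $\langle u,v\rangle_w=n^{-1}\sum w_iu_iv_i$. The associated norm is $\|\cdot\|_w$, or $\|\cdot\|_n$ if $w\equiv1$. Let
\[
B_w=\|A\mu\|_w^2,\qquad V_w=\frac1n\sum_{i,j}w_iW_{ij}^2\sigma^2(T_j),\qquad R_w=B_w+V_w,
\]
with the subscript omitted when $w\equiv1$. In Lemmas \ref{lw}--\ref{ll} we write $\beta=\theta/h$ with $|\theta|=1$. Near $\theta_0$ we use the coordinates $\beta=(\theta_0+O\delta)/h$; the two meanings of $h$ differ by the factor $(1+|\delta|^2)^{1/2}$. A dot denotes $\partial_\delta$ at $\delta=0$. We write $K_h$ both for $K(\cdot/h)/h$ and for convolution with it, and we put $r_h=K_hr$ and $\kappa_h(\xi)=\kappa(h\xi)$.

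The link is extended to a bounded function on $\R$ with compact support. This is done so that it is in $H^1(\R)$ when $r\in H^1$, and in $H^1$ outside a compact subset of $(a,b)$ under Assumption \ref{ar}. For a function $\varrho\geq0$, let $[\varrho]=\int\varrho(\xi)|\mathcal Fr(\xi)|^2d\xi$, where $\mathcal F$ is the unitary Fourier transform. Assumptions \ref{am}--\ref{ak} are in force throughout.

\subsection*{The criterion over all directions and bandwidths}

Let $x_i=\beta^TZ_i$ and $x_{ij}=x_i-x_j$. A \emph{cell} is an interval $[l,l+1)$ with $l\in\mathbb Z$. Row $i$ is \emph{isolated} if $x_i$ is alone in its cell. Let $\pi_i=\max_jW_{ij}$ and $g_i=\min_{j\ne i}|x_{ij}|$. The first bound below is in the spirit of Stone (1977).

\begin{lemma}\label{lw}
The following hold for every configuration of points.

(a) $\sum_iW_{ij}\le C$, and the sum of $\pi_i$ over any cell is at most $C$. Hence a matrix dominated entrywise by $CW$ has bounded operator norm, and $\sum W_{ij}^2$ is at most $C$ times the number of occupied cells.

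(b) $W_{ij}\le Ce^{-c(|x_{ij}|-g_i)}$.

(c) If no cell has more than $N$ points and $u\in H^1(\R)$, then
\[
\sum_{i\ \mathrm{not\ isolated}}\sum_jW_{ij}(1+x_{ij}^2)\{u(hx_i)-u(hx_j)\}^2\le CNh\|u'\|_2^2 .
\]

(d) $|\partial_\beta W_{ij}|\le CW_{ij}$. For $|\delta|\le h$ and $0\le l\le3$, $h^l|\partial_\delta^lW_{ij}(\delta,h)|\le CW_{ij}(0,h)$.
\end{lemma}

\begin{proof}
Part (b) follows from $W_{ij}\le K(x_{ij})/K(g_i)$. Part (d) holds because $\log K$ has bounded derivatives of orders one to three.

If the cell of $x_i$ has $n_l\ge2$ points, then $W_{ij}\le Ce^{-c|x_{ij}|}/n_l$. This gives (a) for the rows that are not isolated. Let $i_1,i_2,\dots$ be the isolated points to the right of $x_j$, in increasing order. For $s\ge2$,
\[
W_{i_sj}\le K(x_{i_s}-x_j)/K(x_{i_s}-x_{i_{s-1}})\le Ce^{-c(x_{i_{s-1}}-x_j)}\le Ce^{-cs}.
\]
The left side of $x_j$ is treated in the same way. Since $\sum_jW_{ij}^2\le\pi_i$, part (a) follows.

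For (c), bound the squared increment by $h|x_{ij}|$ times the integral of $u'^2$ between $hx_i$ and $hx_j$. The total weight from the nonisolated rows of cell $l$ to cell $l'$ is at most $CNe^{-c|l-l'|}$. The sum of $(1+|l-l'|)^3e^{-c|l-l'|}$ over the pairs of cells that straddle a given point is bounded.
\end{proof}

By (b), pairs with $|x_{ij}|>g_i+\log^2n$ contribute less than any power of $1/n$. We discard them when convenient.

\begin{lemma}\label{lcv}
If $0\le w_i\le C$, then, uniformly in $|\beta|\le n$,
\[
\big|\CV_w-\|e\|_w^2-R_w\big|+\big|\|WY-\mu\|_w^2-R_w\big|\prec(R_w/n)^{1/2}+1/n .
\]
\end{lemma}

\begin{proof}
We have $\CV_w-\|e\|_w^2=\|A\mu-We\|_w^2+2\langle e,A\mu-We\rangle_w$. Condition on the covariates. By Lemma \ref{lw}(a), the linear forms in $e$ have coefficient norm at most $C(B_w/n)^{1/2}$, and the quadratic forms at most $C(V_w/n)^{1/2}$. The form $\langle e,We\rangle_w$ is centered because $W_{ii}=0$. Apply (T1).
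\end{proof}

\begin{lemma}\label{ll}
Let $\varphi$ be the angle between $\theta$ and $\theta_0$. Uniformly in $|\beta|\le n$,
\[
R(\beta)\ge c\big\{\sin^2\varphi+\min(h,1)^4+\min((nh)^{-1},n^{-1/9})\big\}.
\]
In particular $\min R\ge cn^{-4/5}$. Moreover $\min R\to0$ in probability.
\end{lemma}

\begin{proof}
By connectedness, there is $t_0\in(a,b)$ such that $r$ is not almost everywhere constant on any neighborhood of $t_0$. Let $\mathcal B$ be a small ball, centered at a point with index $t_0$, whose double lies in the interior of the support. We apply Bernstein's inequality to slabs. For $h\ge n^{-0.9}$, each cell has at most $Cnh$ points. If also $h\le h_0$, a small constant, each of the $\asymp1/h$ consecutive cells that meet $\beta^T\mathcal B$ has at least $cnh$ points.

\emph{Variance.} For $n^{-0.9}\le h\le h_0$, the rows in these cells have $\sum_jW_{ij}^2\ge c/(nh)$, so $V\ge c/(nh)$. For $h>h_0$ use $V\ge c/n$. For $h<n^{-0.9}$, Lemma \ref{lw}(b) shows that each row puts half of its mass on at most $Cn^{0.1}\log n$ points, so $V\ge n^{-1/9}$.

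\emph{Bias.} Let $u$ be a bounded vector, $n^{-0.9}\le h\le h_0$ and $S_i=\sum_{j\ne i}K(x_{ij})$. Then
\[
\mathcal D:=\tfrac12\sum_{i,j}K(x_{ij})(u_i-u_j)^2=\sum_iS_iu_i(Au)_i\le Cn^2h\|Au\|_n .
\]
In the cells that meet $\beta^T\mathcal B$, the within-cell sums of squares of $u$ add up to at most $C\mathcal D/(nh)$. The squared differences of adjacent cell means add up to at most $C\mathcal D/(nh)^2$. By the Cauchy--Schwarz inequality, the total sum of squares about one of the cell means is at most $C\mathcal D/(nh^3)$. Thus
\begin{equation}\label{poinc}
\|Au\|_n\ge c\min(h,1)^2\min_{y\in\R}\frac1n\sum_{Z_i\in\mathcal B}(u_i-y)^2 .
\end{equation}
For $h>h_0$ this also holds, since then $K(x_{ij})\asymp1$. For $u=\mu$, the last minimum is bounded below.

\emph{Direction.} Let $\mu^\theta_i=E(Y_i\mid\theta^TZ_i)$ and $D(\theta)=E(\mu_1-\mu_1^\theta)^2$. Move $z$ inside $\mathcal B$ in a direction orthogonal to $\theta$. This shows that
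\[
D(\theta)\ge c\int_{|t-t_0|\le2\rho}\{r(t+s)-r(t)\}^2dt,\qquad0\le s\le\rho|\sin\varphi|,
\]
for a small constant $\rho$. Fix $s_0\le\rho$ such that $r(\cdot+s_0)\ne r$ in $L_2(t_0-\rho,t_0+\rho)$. Take $s=s_0/j$ with $j=\lceil1/|\sin\varphi|\rceil$. The triangle inequality gives $D(\theta)\ge c\sin^2\varphi$.

For a fixed $\theta$, Lemma \ref{lcv} also applies conditionally on the $\theta^TZ_i$, with $\mu^\theta$ and $Y-\mu^\theta$ in place of $\mu$ and $e$. Call the resulting risk $R^\theta$. Then
\begin{equation}\label{thetawise}
\CV-\|Y-\mu^\theta\|_n^2-R^\theta\prec(R^\theta/n)^{1/2}+1/n .
\end{equation}
By (T2), $\|Y-\mu^\theta\|_n^2-\|e\|_n^2-D(\theta)\prec(D(\theta)/n)^{1/2}+1/n$. Comparing with Lemma \ref{lcv} gives $R\ge cD(\theta)-n^{-0.9}$ on a net, and hence $R\geq c\sin^2\varphi-Cn^{-0.9}$ everywhere. The last term is absorbed, since the first two parts give $R\ge cn^{-4/5}$.

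Finally, take $\beta=n^{1/3}\theta_0$. If $r$ is smooth, then $R\to0$ by Lemma \ref{lw}(a),(c). The general case follows by $L_2$ approximation, because $A$ has bounded norm.
\end{proof}

\subsection*{Links with a square-integrable derivative}

Let $\cH_n=[n^{-0.9},n^{-0.03}]$ and $s_h=h+(nh)^{-1/2}$. Note that $s_h^2\ge n^{-2/3}$. Fix a sufficiently small $\epsilon_0>0$. Row $i$ is \emph{regular} if $a+n^{-\epsilon_0}\le T_i\le b-n^{-\epsilon_0}$.

\begin{lemma}\label{la}
Let $r\in H^1$, $\delta=0$ and $h\in\cH_n$.

(a) In regular rows, the entries of $W$, of $h\dot W$ and of their images under $h\partial_h$ are bounded by $Ce^{-c|x_{ij}|}/(nhf(T_i))$. The matrix of these bounds has bounded row and column sums, and its squared entries add up to at most $C/h$.

(b) The irregular rows contribute $\prec n^{-c}s_h^2$ to $n^{-1}\sum_{i,j}W_{ij}(\mu_i-\mu_j)^2$, and at most $Cn^{-c}/h$ to $\sum_i\pi_i$.

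(c) $\|W\mu-r_h(T)\|_n+h\|\dot W\mu-r_h'(T)\tU\|_n\prec n^{-c}s_h$.
\end{lemma}

\begin{proof}
In a regular row, $f(T_i)\ge cn^{-\gamma_0\epsilon_0}$. Use Bernstein's inequality and the H\"older continuity of $f$ and $m$. For all intervals $G$ within $2h\log^2n$ of $T_i$,
\begin{equation}\label{count}
\sum_{T_j\in G}(1,U_j^T)=nf(T_i)\big\{|G|\,(1,m(T_i)^T)+O(n^{-c}h)\big\}.
\end{equation}
This proves (a). The irregular rows occupy at most $Cn^{-\epsilon_0}/h$ cells. Since $f$ is H\"older and vanishes at $a$ and $b$, the cells near them have at most $Cn^{1-c}h$ points each. So (b) follows from Lemma \ref{lw}(a),(c), the isolated rows being bounded by a constant each.

The rows of $\dot W$ sum to zero, so $(\dot W\mu)_i=\int G_i(t)r'(t)dt$ with $G_i(t)=\sum_j\dot W_{ij}1\{T_j>t\}$. In a regular row, summation by parts and \eqref{count} give
\[
G_i(t)=\tU_iK_h(T_i-t)+O(n^{-c}/h),\qquad|t-T_i|\le h\log^2n,
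\]
and both sides are negligible for other $t$. The error in $(\dot W\mu)_i$ is therefore at most $Cn^{-c}h^{-1}\int_{|t-T_i|\le h\log^2n}|r'|$. Its mean square over $i$ is at most $Cn^{-2c}\log^4n\,\|r'\|_2^2$. The same argument applies to $(W\mu)_i-\mu_i=\int\sum_jW_{ij}(1\{T_j>t\}-1\{T_i>t\})r'(t)dt$.

In the irregular rows, $A\mu$ and $h\dot W\mu$ are controlled by (b). The quantities $(r-r_h)^2/h^2$ and $r_h'^2$ at $T_i$ are bounded by $Ch^{-1}\int e^{-c|t-T_i|/h}r'(t)^2dt$. The bound on the cell counts shows that their contribution to the mean square is at most $Cn^{-c}$.
\end{proof}

The next lemma holds for any bounded link. Put $Q(h)=[\xi^2\kappa_h^{3/2}]$.

\begin{lemma}\label{lm}
Let $\phi_h(Y,Z)$ be continuous in $h$. Suppose that for $h<h'$,
\[
|\phi_h-\phi_{h'}|\le C(1+|Y|)\big(|r_h'-r_{h'}'|+|r_h-r_{h'}|/h'\big)(T).
\]
Then, for $1/n\le h_1<h_2$, $\;nE\sup_{h_1\le h\le h_2}|(P_n-P)(\phi_h-\phi_{h_2})|^2\le C\{Q(h_1)-Q(h_2)\}$.
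\end{lemma}

\begin{proof}
We have $0\le\kappa_h-\kappa_{h'}\le\min(1,Ch'^2\xi^2)\kappa_h$. So the Fourier multipliers of $r_h'-r_{h'}'$ and $(r_h-r_{h'})/h'$ are bounded by
\[
C|\xi|\{\kappa_h(\kappa_h-\kappa_{h'})\}^{1/2}\le C|\xi|\kappa_h^{1/4}(\kappa_h^{3/2}-\kappa_{h'}^{3/2})^{1/2}.
\]
Let $q=Q(h)-Q(h')$. Since $\kappa^{1/2}$ is integrable, both functions have squared $L_2$ norm at most $Cq$ and squared supremum at most $Cq/h$. The fourth moment of $\sqrt n(P_n-P)(\phi_h-\phi_{h'})$ is thus at most $C\{q^2+q^2/(nh)\}\le Cq^2$. Kolmogorov's chaining argument in the time scale $Q$ gives the result.
\end{proof}

\begin{lemma}\label{lg}
Let $r\in H^1$ and $n^{-1/2}\le h\le n^{-0.03}$.

(a) Let $|w_i|\le C$, with either sign. For $|\delta|\le h$ and $l=1,2,3$, the matrix $M=h^l\partial_\delta^lW$ satisfies $\|M\mu\|_n\le Cs_h$, $\|Me\|_n^2\le C/(nh)$ and $\langle e,MY\rangle_w\prec n^{-1/2}s_h$. Moreover $h^l|\partial_\delta^l\CV_w|\le Cs_h^2$.

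(b) Let $w_i=\bar w_n(T_i)\in[0,C]$ and $B_w=B_w(0,h)$. Uniformly in $h$,
\[
-\tfrac12\dot\CV_w(h)=\langle e,r'(T)\tU\rangle_w+o_P(n^{-1/2})+O_P\big(n^{-1/2}\psi(nh^3)+hB_w^{1/2}+B_w\log n\big).
\]
\end{lemma}

\begin{proof}
(a) The matrix $M$ has zero diagonal and zero row sums, and it is dominated by $CW(0,h)$. The first three bounds follow from Lemma \ref{lw}(a),(c) and (T1). In the same way $\|A\mu-We\|_n\le Cs_h$. Now differentiate the identity in the proof of Lemma \ref{lcv}.

(b) Let $\zeta=n^{-1}\sum w_iW_{ij}\dot W_{ij}\sigma^2(T_j)$. Then $-\frac12\dot\CV_w=\langle AY,\dot WY\rangle_w=G_1+\dots+G_5$, where
\begin{gather*}
G_1=\langle e,\dot W\mu\rangle_w,\qquad G_2=-\langle We,\dot W\mu\rangle_w,\qquad G_3=\langle A\mu,\dot We\rangle_w,\\
G_4=\langle Ae,\dot We\rangle_w+\zeta,\qquad G_5=\langle A\mu,\dot W\mu\rangle_w-\zeta .
\end{gather*}
Call a term negligible if it is $\prec n^{-1/2-c}s_h/h$. Such terms are covered by the stated remainder. By Lemma \ref{la} and (T1), at negligible cost we may replace $\dot W\mu$ by $r_h'\tU$ in $G_1$ and $G_2$, replace $A\mu$ by $r-r_h$ in $G_3$, and keep only the regular rows in $G_3$ and $G_4$.

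Since $Q(0+)<\infty$ and $r_h'\to r'$ in $L_2$, Lemma \ref{lm} gives $G_1=\langle e,r'\tU\rangle_w+o_P(n^{-1/2})$.

Given the $T_i$, the $\tU_i$ are independent and centered. Also $\|r_h'\|_\infty^2\le C/h$. By (T1), $\|W^T(wr_h'\tU)\|_n^2\prec1/(nh^2)$. A second use of (T1) shows that $G_2$ is negligible.

By Lemma \ref{la}(a), the conditional second moments of $G_3$ and $h\partial_hG_3$ are at most $C(nh^2)^{-1}(\|r-r_h\|_n^2+\|h\partial_hr_h\|_n^2)$. Plancherel's theorem gives
\[
\int_0^\infty\big(\|r-r_h\|_2^2+\|h\partial_hr_h\|_2^2\big)h^{-3}dh=C\|r'\|_2^2<\infty .
\]
The integral over $h\le n^{-0.03}$ tends to zero. By (T3), $\sup_h|G_3|=o_P(n^{-1/2})$.

The term $G_4$ is a centered quadratic form in $e$. By Lemma \ref{la}(a), it and $h\partial_hG_4$ have conditional variance at most $C/(n^2h^3)$. By (T3), $G_4=O_P(n^{-1/2}\psi(nh^3))$.

Finally, differentiating the weights explicitly gives
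\[
G_5=\frac1{nh}\sum_{i,j}w_iW_{ij}\frac{K'}{K}(x_{ij})(U_i-U_j)\,y_{ij},\qquad
|y_{ij}|\le|(A\mu)_i|\,|\mu_j-(W\mu)_i|+C\pi_i,
\]
where the $y_{ij}$ are bounded functions of $T_1,\dots,T_n$. Split $U=\tU+m(T)$.

In a nonisolated row, $|y_{ij}|\le C\pi_i+C|(A\mu)_i|h^{1/2}\log n$, since $r$ is H\"older of order $1/2$. The isolated rows are irregular. By Lemma \ref{la}, these row bounds have $\|\cdot\|_n$ norm $\prec n^{-c}s_h$. The part of $G_5$ involving $\tU$ is a centered linear form given the $T_i$, so it is negligible by (T1).

The part involving $m$ is at most $Cn^{-1}\sum w_iW_{ij}|x_{ij}||y_{ij}|$. We have $\sum_jW_{ij}|x_{ij}|\le g_i+C\log n$ and $\sum_{i\ \mathrm{isolated}}g_i\le C/h$. Use $|\mu_j-(W\mu)_i|\le|\mu_j-\mu_i|+|(A\mu)_i|$, the Cauchy--Schwarz inequality and Lemma \ref{lw}(a),(c). This part is then at most $ChB_w^{1/2}+C\{B_w+(nh)^{-1}\}\log n$. Since $(nh)^{-1}\log n\le n^{-1/2}\psi(nh^3)$, the proof is complete.
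\end{proof}

\subsection*{Rough links}

In this subsection Assumption \ref{ar} holds and $r\notin H^1$. Choose smooth functions $\omega_0,\omega,\omega_1$ with values in $[0,1]$ and compact supports in $(a,b)$. We require that $r^0=(1-\omega_0)r\in H^1(\R)$, and that each of $\omega,\omega_1$ equals one near the support of the preceding function. We split
\[
\CV=\CV_\omega+\CV_{1-\omega},
\]
with weights $\omega(T_i)$ and $1-\omega(T_i)$.

View $p$ as the density of $(T,U)$ and let $T_\delta=T+\delta^TU$. Define
\begin{gather*}
\Pi_\delta g(x)=\int g(x-\delta^Tu)\,p(x-\delta^Tu,u)\,du,\qquad f_\delta=\Pi_\delta1,\\
\bar r=\frac{\omega_1K_h\Pi_\delta r}{K_hf_\delta},\qquad\eta=\frac{\Pi_\delta(\omega r)-\bar r\,\Pi_\delta\omega}{K_hf_\delta},\qquad
\Phi(\delta,h)=E\,\omega(T)\{r(T)-\bar r(T_\delta)\}^2,\\
\chi_{\delta,h}=\omega(T)\{Y-\bar r(T_\delta)\}^2-2Y\,(K_h\eta)(T_\delta)+2\,(K_h(\bar r\eta))(T_\delta).
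\end{gather*}
Thus $\bar r$ is the population smoother, $\Phi+E\omega e^2$ is the population version of $\CV_\omega$, and $\chi$ is the influence function of the latter. From now on $|\delta|\le\delta_n$, for an arbitrary sequence $\delta_n\to0$, and $h\in\cH_n$.

\begin{lemma}\label{li}
We have
\[
\CV_\omega=E\omega e^2+\Phi+\frac{v(\delta,h)}{nh}+(P_n-P)\chi_{\delta,h}+\Xi(\delta,h),
\]
with the following properties.

(a) The function $v$ is nonrandom and tends uniformly to $\int K^2\int\omega\sigma^2$. Also $h^3|\partial_\delta^3v|\le C$ and $|\dot v|\le C$.

(b) The variables $\Xi$, $h\partial_\delta\Xi$, $h^2\partial_\delta^2\Xi$ and $h\partial_h(h\partial_\delta\Xi)$ have $L_q$ norms at most $C_q/(n\sqrt h)$, for every $q$.

(c) $h^l|\partial_\delta^l\chi|\le C(1+Y^2)$ for $l\le5$.
\end{lemma}

\begin{proof}
Write $X=(Y,Z)$. The statistic $\CV_\omega$ and its derivatives under $h\partial_\delta$ and $h\partial_h$ all have the form
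\[
F=\frac1n\sum_i\omega(T_i)H(Y_i,\widehat\Gamma_i),\qquad\widehat\Gamma_i=\frac1{n-1}\sum_{j\ne i}k(X_i,X_j).
\]
Here $k$ is a vector with $|k(X_i,X_j)|\le Ch^{-1}e^{-c|x_{ij}|}(1+|Y_j|)$, and its first component is $K(x_{ij})/h$. The function $H$ is a polynomial in $Y_i$ and in the ratios of the components of $\widehat\Gamma_i$ to the first one. When $\omega(T_i)>0$, the first component is bounded below except with probability $e^{-cnh}$. The ratios are always at most $n^C\max_j(1+|Y_j|)$. So we may replace the reciprocal of the first component by a smooth function with bounded derivatives.

Let $\Gamma(x)=Ek(x,X)$. By Rosenthal's inequality, $\widehat\Gamma_i-\Gamma(X_i)$ has conditional $L_q$ norm at most $C_q(nh)^{-1/2}$. Taylor's formula gives
\begin{equation}\label{mean}
EF=E\,\omega(T)H(Y,\Gamma(X))+O(1/(nh)).
\end{equation}
The influence function of the leading term is
\[
\chi_F(x)=\omega(t)H(y,\Gamma(x))+E\big[\omega(T)\partial_\Gamma H(Y,\Gamma(X))k(X,x)\big].
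\]
It equals $\chi$ for $F=\CV_\omega$, and it commutes with differentiation in $(\delta,h)$. This gives (c).

Let $F^{(1)}$ be $F$ with all terms involving $X_1$ deleted. By Taylor's formula, $n(F-F^{(1)})$ equals
\[
\omega(T_1)H(Y_1,\Gamma(X_1))+\frac1{n-1}\sum_{i>1}\omega(T_i)\partial_\Gamma H(Y_i,\Gamma(X_i))k(X_i,X_1),
\]
up to an error of two parts. The first has $L_q$ norm $O((nh)^{-1/2})$. The second is at most $n^{-1}\sum_ia_i\zeta_i$, where $a_i=h^{-1}e^{-c|x_{i1}|}$ and $\zeta_i$ has all $L_q$ norms $O((nh)^{-1/2})$ given $Z_1,Z_i$. Let $\bar a$ be the average of the $a_i$. By the inequalities of Jensen and Cauchy--Schwarz, the $q$th moment of the second part is at most $(E\bar a^{2q-1}\,Ea_2\zeta_2^{2q})^{1/2}\le C_q(nh)^{-q/2}$. The average in the last display is within $C_q(nh)^{-1/2}$ in $L_q$ of its mean given $X_1$.

Hence $F-P_n\chi_F$ is within $C_qn^{-1}(nh)^{-1/2}$ in $L_q$ of a variable that does not depend on $X_1$. The same is true for each $X_i$. The martingale moment inequality of Burkholder (1973) now gives (b).

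The bound on $\partial_\delta^3v$ follows from \eqref{mean}. The variances and means of the $Y_i$ depend only on the $T_i$. So $E(\dot\CV_\omega\mid Z_1,\dots,Z_n)$ is linear in the differences $U_i-U_j$, with coefficients depending only on the $T_i$. We may therefore replace $U$ by $m(T)$ in $E\dot\CV_\omega$, and likewise in $\dot\Phi$. After this replacement, $\dot\CV_\omega$ has the above form without multiplication by $h$, because $|m(T_i)-m(T_j)|/h\le C|x_{ij}|$. Then \eqref{mean} gives $|\dot v|\le C$.

Last, let $\widehat r_1=(WY)_1$, and evaluate $\bar r$ at $T_{\delta,1}$. Then
\[
v/(nh)=E\omega(\widehat r_1-\bar r)^2-2E\omega\,(r-\bar r)(\widehat r_1-\bar r).
\]
We have $E(\widehat r_1-\bar r\mid Z_1)=O(1/(nh))$, and $\Phi\to0$ by the continuity of translations in $L_2$. So the second term is $o(1/(nh))$. The first term is
\[
\frac1{nh}E\Big[\omega(T_1)\frac{K(x_{12})^2(Y_2-\bar r)^2}{h\,(K_hf_\delta)^2(T_{\delta,1})}\Big]+O((nh)^{-3/2}).
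\]
The expectation tends to $\int K^2\int\omega\sigma^2$, again by continuity of translations.
\end{proof}

Let $\jx=(1+\xi^2)^{1/2}$, and define
\[
\Lambda_s(\xi)=\frac{s^2\jx^2}{1+s^2\jx^2},\qquad\cE(s,h)=[\Lambda_s\kappa_h],\qquad\cI(h)=\cE(h,h)/h^2 .
\]
The function $\cE(s,h)/s^2$ is nonincreasing in $s$ and in $h$. Since $r\notin H^1$, it tends to infinity as $s,h\to0$. In particular $\cI(h)\uparrow\infty$ as $h\downarrow0$. By dominated convergence, $\cE(h,h)\to0$.

\begin{lemma}\label{lp}
For $n$ large, the following hold.

(a) $\Phi(\delta,h)-\Phi(0,h)-\delta^T\dot\Phi(h)\ge c\,\cE(|\delta|,h)$.

(b) $|\dot\Phi(h)|+|\Phi(0,2h)-\Phi(0,h)|+\|\chi_{0,2h}-\chi_{0,h}\|_P^2\le C\cE(h,h)$, and $\|\chi_{\delta,h}-\chi_{0,h}\|_P^2\le C\cE(h+|\delta|,h)$.

(c) Let $h_1=n^{-1/3}$ and $h\ge2h_1$. Put $\Delta^2=\int\omega f(\bar r_{0,h_1}-\bar r_{0,h})^2$ and $\cR_0=\Delta^2+h_1^2\cI(h_1)$. Then
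\begin{gather*}
\Phi(0,h)-\Phi(0,h_1)\ge c\cR_0-Ch_1^2\cI(h),\\
h^4+|\dot\Phi(h)|^{4/3}+\|\chi_{0,h}-\chi_{0,h_1}\|_P^2\le C\cR_0 .
\end{gather*}

(d) $\sup_{h\in\cH_n}|(P_n-P)\dot\chi_h|/\cI(h)^{3/4}=O_P(n^{-1/2})$.
\end{lemma}

\begin{proof}
\emph{The calculus.} Let $\varrho>0$ satisfy $|\varrho^{(j)}|\le C_j\varrho\jx^{-j}$. Let $\cS(\varrho)$ be the class of symbols with $|\partial_x^i\partial_\xi^jq|\le C_{ij}\varrho\jx^{-j}$, and also the class of the associated pseudo-differential operators $\mathrm{Op}(q)$. We use the following facts (H\"ormander (1985), Sections 18.1 and 18.4--18.6).
\begin{itemize}
\item For $q_l\in\cS(\varrho_l)$, the product $\mathrm{Op}(q_1)\mathrm{Op}(q_2)$ has symbol $q_1q_2$ modulo $\cS(\varrho_1\varrho_2\jx^{-1})$. The adjoint of $\mathrm{Op}(q_1)$ has symbol $\bar q_1$ modulo $\cS(\varrho_1\jx^{-1})$.
\item For $q\in\cS(\varrho)$, $\|\mathrm{Op}(q)r\|_2^2\le C[\varrho^2]$ and $|\langle\mathrm{Op}(q)r,r\rangle|\le C[\varrho]$.
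\item If also $q\ge0$, then $\mathrm{Re}\langle\mathrm{Op}(q)r,r\rangle\ge-C[\varrho\jx^{-1}]$. This is the sharp G\aa rding inequality.
\end{itemize}
The constants depend on finitely many of the $C_j$ and $C_{ij}$. For all the weights and symbols below, these are bounded uniformly in $(\delta,h)$. We argue as if $p$ were $C^\infty$. Only a finite number $\nu(k)$ of its derivatives enter, so the inequalities extend to $p\in C^\nu$ by mollification. All formulas are used only where $\omega_1=1$, and we suppress this cutoff.

Suppose that $q\in\cS(\varrho)$, $q\ge0$, and $q\ge c\omega\varrho$ for $|\xi|\ge1$. Then
\begin{equation}\label{gard}
\mathrm{Re}\langle\mathrm{Op}(q)r,r\rangle\ge c[\varrho]-C\sup_\xi\varrho\jx^{-2}.
\end{equation}
Indeed, apply the sharp G\aa rding inequality to $q-c\omega_0^2\varrho+C\varrho\jx^{-1}$. The left side of \eqref{gard} is then at least $c\int\varrho|\mathcal F(\omega_0r)|^2-C[\varrho\jx^{-1}]$. Now use $\omega_0r=r-r^0$ with $r^0\in H^1$, and $[\varrho\jx^{-1}]\le\epsilon[\varrho]+C_\epsilon\sup\varrho\jx^{-2}$. For the same reason, \eqref{gard} survives an additional error of size $C[(\jx^{-1}+o(1))\varrho]$.

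\emph{Proof of (a).} Write $\delta=\tau\upsilon$ with $|\upsilon|=1$, and let $\widetilde p(x,\zeta)=\int e^{-i\zeta\upsilon^Tu}p(x,u)du$. The symbol of $\Pi_\delta$ is $\int e^{-i\tau\xi\upsilon^Tu}p(x-\tau\upsilon^Tu,u)du$. Note that $\tau\jx\le C\langle\tau\xi\rangle$. Hence, for $j\le2$, the operator $\partial_\tau^j\Pi_\delta$ lies in $\cS(\jx^j\langle\tau\xi\rangle^{-3})$, and its symbol is $\partial_\tau^j\{\widetilde p(x,\tau\xi)\}$ modulo $\cS(\jx^{j-1}\langle\tau\xi\rangle^{-2})$. We have
\[
\Phi=\int\omega fr^2-2\int\bar r\,\Pi_\delta(\omega r)+\int\bar r^2\,\Pi_\delta\omega .
\]
Differentiate twice. A derivative that falls on one of the smooth factors $1/K_hf_\delta$ and $\Pi_\delta\omega$ lowers the order by one. So does setting $\delta=0$ in these factors. Therefore $-\partial_\tau^2\Phi$ is the quadratic form in $r$ of an operator with symbol
\[
\lambda(x,\xi)\,\partial_\tau^2|\widetilde p(x,\tau\xi)|^2,\qquad\lambda=\omega\kappa_h\Big\{\frac2{K_hf}-\frac{f\kappa_h}{(K_hf)^2}\Big\}\ge c\,\omega\kappa_h,
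\]
modulo $\cS(\jx\kappa_h\langle\tau\xi\rangle^{-2})$.

Integrate twice in $\tau$, noting that $|\widetilde p|^2$ is even in $\zeta$. The left side of (a) is the form with symbol $\lambda\{f^2-|\widetilde p(x,\tau\xi)|^2\}$, up to an error at most
\[
C[\tau\min(1,\tau\jx)\kappa_h]\le C[(\tau+\jx^{-1})\Lambda_\tau\kappa_h].
\]
The function $\widetilde p(x,\cdot)/f(x)$ is the characteristic function of a law with a density. By compactness, $f^2-|\widetilde p(x,\zeta)|^2\asymp\min(1,\zeta^2)$, uniformly in $\upsilon$ and in $x\in\mathrm{supp}\,\omega$. So \eqref{gard} applies with $\varrho=\Lambda_\tau\kappa_h$ and gives the lower bound $c\cE(\tau,h)-C\tau^2$. Since $\cE(\tau,h)/\tau^2\to\infty$, (a) follows.

\emph{Some operators.} At $\delta=0$, let $\mathcal Tr=m\bar r'+\dot{\bar r}$. Then
\begin{equation}\label{ops}
\dot\Phi=-2\int\omega f\,(r-\bar r)\,\mathcal Tr,\qquad(K_hf)\,\mathcal Tr=\mathcal Cr-\bar r\,\mathcal C1,
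\end{equation}
where $\mathcal Cg=mK_h(fg)'-K_h(mfg)'$. The function $mf=\int up\,du$ is smooth on $\R$.

We have $K_h\in\cS(\kappa_h)$ and $K_h-1\in\cS(\Lambda_h)$. Thus $r\mapsto r-\bar r$ and $r\mapsto\bar r-r_h$ lie in $\cS(\Lambda_h)$, and the second also lies in $\cS(\kappa_h)$. The principal symbols in $\mathcal C$ cancel. So $\mathcal C\in\cS(\kappa_h)$ and, replacing $K_h$ by $K_h-1$, $\mathcal C+m'f\in\cS(\Lambda_h)$. By \eqref{ops}, $\mathcal T$ lies in both $\cS(\kappa_h)$ and $\cS(\Lambda_h)$. Since $\min(\kappa_h,\Lambda_h)\asymp\Lambda_h\kappa_h$,
\begin{equation}\label{classes}
\mathcal T\ \text{ and }\ r\mapsto\bar r-r_h\ \text{ lie in }\ \cS(\Lambda_h\kappa_h).
\end{equation}
These classes are preserved by $h\partial_h$.

Let $\|g\|_{h,j}=\|(1+h^2\xi^2)^{-j/2}\mathcal Fg\|_2$. By duality, multiplication by a function $u$ is bounded for this norm if $h^l|u^{(l)}|\le C$ for $l\le j$. The function $\bar r$ has this property up to order $2k-2\ge k+2$. Also $\|K_hg\|_2=\|g\|_{h,2k}$. From the formula for $\chi$, for two parameter values marked 1 and 2,
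\begin{equation}\label{chi}
\|\chi_1-\chi_2\|_P\le C\big\{\|\omega(T)(\bar r_1(T_{\delta_1})-\bar r_2(T_{\delta_2}))\|_P+\|\eta_1\|_{h_1,k}+\|\eta_2\|_{h_2,k}\big\}.
\end{equation}

\emph{Proof of (b).} The map $r\mapsto\bar r_{0,2h}-\bar r_{0,h}$ lies in $\cS(\Lambda_h\kappa_h)$. With \eqref{ops} and \eqref{classes}, this bounds the first two terms by $C[\Lambda_h^2\kappa_h]$. Let $s=h+|\delta|$. We have $\Pi_\delta-f\in\cS(\Lambda_s^{1/2})$. The smooth factors differ by $O(s)$ from their values at $\delta=h=0$, and at those values $\eta$ vanishes. So $r\mapsto\eta$ lies in $\cS(\Lambda_s^{1/2})$, and $\|\eta\|_{h,k}^2\le C\cE(s,h)$. Similarly, $r\mapsto\bar r_{\delta,h}-\bar r_{0,h}$ lies in $\cS(\Lambda_s^{1/2}\kappa_h)$. Translating $\bar r_{0,h}$ by $\delta^Tu$ changes it by at most $C[\Lambda_s\kappa_h^2]^{1/2}$ in $L_2$. Apply \eqref{chi}.

\emph{Proof of (c).} Write $\bar r_h$ for $\bar r_{0,h}$. The map $r\mapsto\bar r_{h_1}-\bar r_h$ has symbol $\kappa_{h_1}-\kappa_h$ modulo $\cS((\jx^{-1}+h)\Lambda_h\kappa_{h_1})$. The map $r\mapsto r-\bar r_{h_1}$ has symbol $1-\kappa_{h_1}$ modulo $\cS((\jx^{-1}+h)\Lambda_{h_1})$. For $|\xi|\ge1$, these symbols are comparable to $\Lambda_h\kappa_{h_1}$ and $\Lambda_{h_1}$, because $h\ge2h_1$. By \eqref{gard},
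\[
\Phi(0,h)-\Phi(0,h_1)=\Delta^2+2\int\omega f(r-\bar r_{h_1})(\bar r_{h_1}-\bar r_h)\ge\Delta^2+c[\Lambda_{h_1}\Lambda_h\kappa_{h_1}]-Ch_1^2 .
\]
Considering $h\jx\le1$ and $h\jx>1$ separately gives $\Lambda_{h_1}\kappa_{h_1}\le C\Lambda_{h_1}\Lambda_h\kappa_{h_1}+C(h_1/h)^2\Lambda_h\kappa_h$. The first inequality of (c) follows.

Let $\phi$ be smooth and supported in the interior of $\{\omega=1\}$. Then
\[
\int\phi f(\bar r_h-\bar r_{h_1})=k(h^2-h_1^2)\int r\,(f\phi''-f''\phi)+O(h^4).
\]
If the last integral vanished for every $\phi$, then $(fr)''=f''r$ there in the sense of distributions. This would make $r$ of class $C^1$ near the support of $\omega_0$, contradicting $r\notin H^1$. Hence $\Delta\ge ch^2$.

Applying \eqref{gard} to $\Delta^2$ gives $[\Lambda_h^2\kappa_{h_1}^2]\le C(\Delta^2+h^2)$. By \eqref{classes}, $\|\omega^{1/2}\mathcal Tr\|_2\le C(\Delta+h)$. Now write $r-\bar r_h=(r-\bar r_{h_1})+(\bar r_{h_1}-\bar r_h)$. In \eqref{ops} this gives
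\[
|\dot\Phi|\le C[\Lambda_{h_1}\Lambda_h\kappa_h]+C\Delta(\Delta+h)\le C\cR_0^{3/4},
\]
since $\cR_0$ is bounded and $h\le C\Delta^{1/2}$. In $\eta=\omega f(r-\bar r_h)/K_hf$, the same splitting gives $\|\eta\|_{h,k}^2\le C\cR_0$. The corresponding bound at $h_1$ was shown in (b). Apply \eqref{chi}.

\emph{Proof of (d).} At $\delta=0$,
\begin{align*}
\dot\chi_h={}&-2\omega(Y-\bar r)(\tU\bar r'+\mathcal Tr)-2Y\{U(K_h\eta)'+K_h\dot\eta\}\\
&+2\{U(K_h(\bar r\eta))'+K_h(\dot{\bar r}\eta+\bar r\dot\eta)\},
\end{align*}
with all functions evaluated at $T$. Also
\[
(K_hf)\,\dot\eta=-\{\omega mf(r-\bar r)\}'-\omega f\,\mathcal Tr+\eta\,K_h(mf)' .
\]
Let $\mathcal G(h)=[\Lambda_h^2\kappa_h]$. By \eqref{classes}, each of
\[
\|\eta\|_{h,k},\quad h\|\dot\eta\|_{h,k+1},\quad\|\omega\mathcal Tr\|_2,\quad\|\omega(\bar r-r_h)\|_2,\quad h\|\omega(\bar r-r_h)'\|_2
\]
is at most $C\mathcal G(h)^{1/2}$, and this remains true after applying $h\partial_h$ to the functions. Put $\phi_h=-2\omega\tU(Y-r_h)r_h'$. Use $|r_h'|\le C/h$ and the multiplier bound stated before \eqref{chi}. We obtain
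\[
\|\dot\chi_h-\phi_h\|_P^2+\|h\partial_h(\dot\chi_h-\phi_h)\|_P^2\le C\mathcal G(h)/h^2 .
\]
Integrating at each frequency shows that $\int_h^1\mathcal G(s)s^{-3}ds\le C\cI(h)$. Moreover $Q(h)+\|\phi_h\|_P^2\le C\cI(h)$. By (T3) and Lemma \ref{lm},
\[
nE\sup_{s\in\cH_n,\ s\ge h}|(P_n-P)\dot\chi_s|^2\le C\cI(h).
\]
Apply this on the sets $\{h:2^j\le\cI(h)<2^{j+1}\}$, and use $\sum_j2^{-j/2}<\infty$.
\end{proof}

\section{Appendix: proofs of the main results}

\begin{proof}[Proof of Proposition \ref{p1}]
We have $R_w\asymp R\ge cn^{-4/5}$. By Lemma \ref{lcv}, both $\CV_w-\|e\|_w^2$ and $L$ equal $R_w(1+o_P(1))$, uniformly in $\beta$. The claims follow from Lemma \ref{ll}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Since $r\in H^1$, $\|r-r_h\|_2=o(h)$. Take $\beta=\theta_0/h$ with $h=Mn^{-1/3}$. By Lemmas \ref{lw}(a) and \ref{la}(c), $R\le\{C/M+o_P(1)\}n^{-2/3}$. As $M$ is arbitrary, $R(\widehat\beta)=o_P(n^{-2/3})$. By Lemma \ref{ll} there is a sequence $\epsilon_n\to0$, which we take to decrease slowly, such that in the local coordinates
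\begin{equation}\label{loc}
|\widehat\delta|\le\epsilon_nn^{-1/3},\qquad n^{-1/3}/\epsilon_n\le\widehat h\le\epsilon_nn^{-1/6}.
\end{equation}
In this range $s_h\le Ch$. By Lemma \ref{lg}(a), $B(0,\widehat h)^{1/2}\le B(\widehat\delta,\widehat h)^{1/2}+C|\widehat\delta|=o_P(n^{-1/3})$.

Consider any $h$ as in \eqref{loc} with $B(0,h)=o_P(n^{-2/3})$. By Lemma \ref{lg}(a), replacing $w_n$ by $\bar w_n$ changes the gradient by $O_P(n^{-1/3}h)=o_P(n^{-1/2})$. By Lemma \ref{lg}(b),
\[
-\tfrac12\dot\CV_w(h)=S_n+o_P(n^{-1/2}),\qquad S_n=\frac1n\sum_iw(T_i)r'(T_i)\tU_ie_i .
\]
The Hessian at $\delta=0$ is
\[
\frac2n\sum_iw_i(\dot WY)_i(\dot WY)_i^T-2\langle AY,\ddot WY\rangle_w .
\]
Apply Lemma \ref{lg}(a). We have $\|\ddot WY\|_n\le C/h$, $\|A\mu-We\|_n=o_P(h)$ and $\langle e,\ddot WY\rangle_w\prec n^{-1/2}/h$, so the second term is $o_P(1)$. Also $\|\dot We\|_n^2\le C/(nh^3)\to0$. By the Hardy--Littlewood maximal theorem, $\sup_{h\le n^{-1/6}}|r_h'-r'|\to0$ in $L_2$. By Lemma \ref{la}(c), the first term therefore tends to $2J$. The third derivative is at most $C/h$ for $|\delta|\le h$. Thus, uniformly in $|\delta|\le\epsilon_nn^{-1/3}$,
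\begin{equation}\label{quad}
\CV_w(\delta,h)=\CV_w(0,h)-2\delta^TS_n+\delta^TJ\delta+o_P(n^{-1/2}|\delta|+|\delta|^2).
\end{equation}
Taking $h=\widehat h$ gives $\widehat\delta=J^{-1}S_n+o_P(n^{-1/2})$. Since $O^T\widehat\theta=\widehat\delta/(1+|\widehat\delta|^2)^{1/2}$, the central limit theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
The minimizer $\widetilde h$ of $\CV_w(0,h)$ satisfies the same bounds as $\widehat h$, by the same argument. So \eqref{quad} holds at both bandwidths. Use
\[
\CV_w(0,\widetilde h)\le\CV_w(0,\widehat h),\qquad\CV_w(\widehat\delta,\widehat h)\le\CV_w(J^{-1}S_n,\widetilde h).
\]
This gives $\CV_w(0,\widetilde h)-\CV_w(\widehat\beta)=S_n^TJ^{-1}S_n+o_P(1/n)$. If $w\sigma^2\equiv c_0$, then $I=c_0J$ and $\CV_w(\widehat\beta)\to c_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
By Proposition \ref{p1}, there is $\delta_n\to0$ such that $|\widehat\delta|\le\delta_n$ with probability tending to one. It suffices to work on the event $|\widehat\delta|\ge n^{-0.6}$.

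\emph{Part I: a polynomial range for the bandwidth.} Let $\theta$ be a point of a fine net that is closest to $\widehat\theta$. We use the notation of Lemma \ref{ll}, so that $\sin\varphi\ge n^{-0.6}/2$. Let $f_\theta$ be the density of $\theta^TZ$ and $r_\theta(x)=E(Y\mid\theta^TZ=x)$. We can increase $\theta^Tz$ by one, leaving $\theta_0^Tz$ fixed, by a translation of length $1/\sin\varphi$. Since $p$ is Lipschitz, $r_\theta f_\theta$ and $f_\theta$ are Lipschitz with constant $Cn^{0.6}$. Hence
\[
|r_\theta(x)-r_\theta(x')|\le C\min\{1,\,n^{0.6}|x-x'|/f_\theta(x)\}.
\]
For $y>0$ we have $E\min\{1,y/f_\theta(\theta^TZ)\}\le Cy$. So Lemma \ref{lw} and (T2) give $R^\theta\prec n^{-0.2}$ at bandwidth $n^{-0.8}$. The bandwidth $\widehat h$ is optimal for the direction $\widehat\theta$, so \eqref{thetawise} gives $R^\theta\prec n^{-0.2}$ at $\widehat h$ as well.

The variance bound of Lemma \ref{ll} applies to $R^\theta$. Also $\|\mu^\theta-\mu\|_n\to0$, because $D(\theta)\le CR\to0$. So \eqref{poinc} with $u=\mu^\theta$ gives $R^\theta\ge c\min(h,1)^4$. Therefore $n^{-0.85}\le\widehat h\le n^{-0.04}$.

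\emph{Part II: the outer rows.} Let $h\in\cH_n$ and $s=h+|\delta|$. In rows with $\omega(T_i)<1$, replacing $r$ by $r^0$ changes the criterion and its derivatives by $O(e^{-c/h})$ times a power of $n$. This follows from Lemma \ref{lw}(b), since the largest gap between the indices tends to zero. So the lemmas for $H^1$ links apply to $\CV_{1-\omega}$.

Let $r^*$ be the Hardy--Littlewood maximal function of $(r^0)'$, which is in $L_2$. Then $|r^0(T_\delta)-r^0(T)|\le C|\delta|r^*(T)$. The density $f_\delta$ tends to $f$ uniformly, so only $o(1/h)$ rows are isolated. Lemma \ref{lw}(a),(c) now gives
\[
B_{1-\omega}(\delta,h)=O_P(s^2)+o_P(1/(nh)).
\]
For $T_j$ in a compact subset of $(a,b)$, Bernstein's inequality gives
\[
nhf(T_j)\sum_i\{1-\omega(T_i)\}W_{ij}^2\to\{1-\omega(T_j)\}\int K^2
\]
uniformly. The rows within $\epsilon$ of $a$ or $b$ contribute at most $C\epsilon/(nh)$ to $V$. Hence $nhV_{1-\omega}\to\int K^2\int_a^b(1-\omega)\sigma^2$.

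Combine this with Lemmas \ref{lcv} and \ref{li}. Uniformly in $(\delta,h)$,
\begin{equation}\label{master}
\CV=C_n+\Phi+\frac{v_0+o_P(1)}{nh}+\{1+o_P(1)\}B_{1-\omega}+(P_n-P)\chi_{\delta,h},
\end{equation}
where $C_n$ does not depend on $(\delta,h)$ and $v_0=\int K^2\int_a^b\sigma^2>0$.

\emph{Part III: the tilt is smaller than the bandwidth.} Evaluate at $(\delta,h)=(\widehat\delta,\widehat h)$, and write $\cE=\cE(s,h)$. Recall that $s^2=o(\cE)$. By (T2) and Lemma \ref{lp}(b), the differences of the last term of \eqref{master} between $(\delta,h)$, $(0,h)$ and $(0,2h)$ are $\prec(\cE/n)^{1/2}+1/n$. By Lemma \ref{lp}(a),(b),
\[
0\ge\CV(\delta,h)-\CV(0,2h)\ge\frac{v_0}{3nh}-C\cE .
\]
Thus $1/(nh)\le C\cE$. In particular $\cE\ge cn^{-0.96}$, so the differences just mentioned are $o_P(\cE)$. Comparing next with $(0,h)$,
\[
0\ge\CV(\delta,h)-\CV(0,h)\ge c\,\cE(|\delta|,h)-o_P(\cE)\ge\{c(|\delta|/s)^2-o_P(1)\}\cE .
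\]
Hence $|\widehat\delta|=o_P(\widehat h)$. Then $\cE\le C\cE(h,h)$, and inequality \eqref{self} follows. If $\widehat h\le n^{-1/2}$, the theorem is proved. So assume from now on that $h\in[n^{-1/2},n^{-0.04}]$ satisfies \eqref{self}. Write $\cI=\cI(h)$. Then $s_h^2\le Ch^2\cI$ and $\psi(nh^3)\le C\cI^{3/4}$.

\emph{Part IV: curvature.} We claim that $\CV-\Phi$ has Hessian $o_P(\cI)$ in $\delta$, uniformly on $|\delta|\le h$. We use the interpolation inequality
\[
h^2\sup|\partial^2u|\le C\big\{\mathrm{osc}(u)+\mathrm{osc}(u)^{1-2/l}(h^l\sup|\partial^lu|)^{2/l}\big\},\qquad l\geq3,
\]
on the ball of radius $h$.

The terms $\CV_{1-\omega}$ and $v/(nh)$ have oscillation $o_P(h^2\cI)$, by Part II and Lemma \ref{li}(a). Their third derivatives are $O_P(\cI/h)$, by Lemmas \ref{lg}(a) and \ref{li}(a). So their Hessians are $o_P(\cI)$. By Lemma \ref{li}(b), $\partial_\delta^2\Xi\prec\sqrt h/(nh^3)$, so this Hessian is also $o_P(\cI)$.

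For $\chi$, interpolate in $L_2(P)$ with $l=5$, using Lemmas \ref{lp}(b) and \ref{li}(c). This gives $\|h^2\partial_\delta^2\chi\|_P\le C(h^2\cI)^{3/10}$. Since $h^2\cI\ge cn^{-2/3}$, (T2) shows that $(P_n-P)\partial_\delta^2\chi\prec n^{-1/30}\cI$. The claim follows.

By Lemma \ref{lp}(a) and $\cE(|\delta|,h)\ge|\delta|^2\cI$, we obtain
\begin{equation}\label{curv}
\CV(\delta,h)-\CV(0,h)\ge\delta^T\dot\CV(h)+c\,\cI|\delta|^2,\qquad|\delta|\le h .
\end{equation}
At the minimizer, therefore, $|\widehat\delta|\le C|\dot\CV|/\cI$.

\emph{Part V: the gradient.} Let $B_0=B_{1-\omega}(0,h)$, so that $B_0=O_P(s_h^2)$. For the outer rows use Lemma \ref{lg}(b). For the inner rows use Lemma \ref{li}, (T3) and Lemma \ref{lp}(d). Together they give
\begin{equation}\label{grad}
|\dot\CV(h)|=O_P\big(n^{-1/2}\cI^{3/4}+|\dot\Phi|+hB_0^{1/2}+B_0\log n\big).
\end{equation}
Let $h_1=n^{-1/3}$. Suppose first that $h\le2h_1$. The last three terms of \eqref{grad} are $O_P(h^2\cI\log n)$ by Lemma \ref{lp}(b). Hence $|\widehat\delta|=O_P(n^{-1/2}\cI^{-1/4}+n^{-2/3}\log n)$.

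Suppose next that $h>2h_1$, and let $\cR=\cR_0+B_0$. Then $\cR\to0$, because $\bar r_{0,h}\to r$ in $L_2(\omega f)$ and $h_1^2\cI(h_1)\to0$. Also $\cR\ge n^{-2/3}\cI$. By Lemma \ref{lp}(c), \eqref{grad} becomes
\[
|\dot\CV|=O_P(n^{-1/2}\cI^{3/4}+\cR^{3/4}).
\]
By \eqref{curv},
\[
\CV(\widehat\delta,h)-\CV(0,h)\ge-C|\dot\CV|^2/\cI\geq-o_P(\cR).
\]
By (T2) and Lemma \ref{lp}(c), $(P_n-P)(\chi_{0,h}-\chi_{0,h_1})=o_P(\cR)$. Both $B_{1-\omega}(0,h_1)$ and $1/(nh_1)$ are $O_P(h_1^2)$. So \eqref{master} and Lemma \ref{lp}(c) yield
\[
\CV(0,h)-\CV(0,h_1)\ge c\cR-Ch_1^2\cI .
\]
Add the last two displays and use $\CV(\widehat\delta,h)\le\CV(0,h_1)$. This gives $\cR\le Cn^{-2/3}\cI$. Hence $|\dot\CV|=O_P(n^{-1/2}\cI^{3/4})$ and $|\widehat\delta|=O_P(n^{-1/2}\cI^{-1/4})$.

In both cases $\cI\ge\cI(n^{-0.04})\to\infty$, so $\widehat\delta=o_P(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c2}]
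By Theorem \ref{t1}, $\widetilde\theta-\theta_0=O_P(n^{-0.45})$, up to a sign that does not affect $w_n$. Since $|K'|\le CK$, the function $\widetilde r$ has Lipschitz constant at most $C\log n\max_i|Y_i|\prec1$. It also differs by $o_P(1)$ from the Nadaraya--Watson estimator built on the true index, which is consistent at each point of $(a,b)$.

Put $\bar w_n(t)=1/g(\widetilde r(t),\widetilde\alpha)$. Then $\sup_z|w_n(z)-\bar w_n(z^T\theta_0)|=o_P(n^{-1/3})$, and $\bar w_n\to1/\sigma^2$ in measure, in probability. Every subsequence thus has a further subsequence along which Assumption \ref{aw} holds almost surely, with $w=1/\sigma^2$. Condition on the first subsample, and apply Theorem \ref{t1} and Proposition \ref{p2} to the remaining $n(1-o(1))$ observations.
\end{proof}

\begin{center}REFERENCES\end{center}
{\footnotesize
\begin{description}
\item \textsc{Balabdaoui, F., Durot, C. and Jankowski, H.} (2019). Least squares estimation in the monotone single index model. \textsl{Bernoulli}, \textbf{25}, 3276--3310.
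\item \textsc{Burkholder, D.L.} (1973). Distribution function inequalities for martingales. \textsl{Ann. Probab.}, \textbf{1}, 19--42.
\item \textsc{Conn, D. and Li, G.} (2019). An oracle property of the Nadaraya--Watson kernel estimator for high-dimensional nonparametric regression. \textsl{Scand. J. Statist.}, \textbf{46}, 735--764.
\item \textsc{Cui, X., H\"ardle, W. and Zhu, L.} (2011). The EFM approach for single-index models. \textsl{Ann. Statist.}, \textbf{39}, 1658--1688.
\item \textsc{Delecroix, M., Hristache, M. and Patilea, V.} (2006). On semiparametric M-estimation in single-index regression. \textsl{J. Statist. Plann. Inference}, \textbf{136}, 730--769.
\item \textsc{H\"ardle, W., Hall, P. and Ichimura, H.} (1993). Optimal smoothing in single-index models. \textsl{Ann. Statist.}, \textbf{21}, 157--178.
\item \textsc{H\"ardle, W. and Marron, J.S.} (1985). Optimal bandwidth selection in nonparametric regression function estimation. \textsl{Ann. Statist.}, \textbf{13}, 1465--1481.
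\item \textsc{H\"ormander, L.} (1985). \textit{The Analysis of Linear Partial Differential Operators III}. Berlin: Springer.
\item \textsc{Hristache, M., Li, W. and Patilea, V.} (2016). A semiparametric single-index estimator for a class of estimating equation models. arXiv:1608.04244.
\item \textsc{Ichimura, H.} (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. \textsl{J. Econometrics}, \textbf{58}, 71--120.
\item \textsc{Kuchibhotla, A.K. and Patra, R.K.} (2020). Efficient estimation in single index models through smoothing splines. \textsl{Bernoulli}, \textbf{26}, 1587--1618.
\item \textsc{Li, K.-C.} (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \textsl{Ann. Statist.}, \textbf{15}, 958--975.
\item \textsc{Newey, W.K. and Stoker, T.M.} (1993). Efficiency of weighted average derivative estimators and index models. \textsl{Econometrica}, \textbf{61}, 1199--1223.
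\item \textsc{Powell, J.L., Stock, J.H. and Stoker, T.M.} (1989). Semiparametric estimation of index coefficients. \textsl{Econometrica}, \textbf{57}, 1403--1430.
\item \textsc{Saidi, T.L. and Kuchibhotla, A.} (2026). Locally linear generalized single index regression. arXiv:2611.22011.
\item \textsc{Stone, C.J.} (1975). Adaptive maximum likelihood estimators of a location parameter. \textsl{Ann. Statist.}, \textbf{3}, 267--284.
\item \textsc{Stone, C.J.} (1977). Consistent nonparametric regression. \textsl{Ann. Statist.}, \textbf{5}, 595--620.
\item \textsc{Stone, C.J.} (1984). An asymptotically optimal window selection rule for kernel density estimates. \textsl{Ann. Statist.}, \textbf{12}, 1285--1297.
\item \textsc{Whittle, P.} (1960). Bounds for the moments of linear and quadratic forms in independent variables. \textsl{Theory Probab. Appl.}, \textbf{5}, 302--305.
\item \textsc{Xia, Y. and Li, W.K.} (1999). On single-index coefficient regression models. \textsl{J. Amer. Statist. Assoc.}, \textbf{94}, 1275--1285.
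\item \textsc{Xu, J., Jia, Y., Chen, Y. and Chen, X.} (2026). Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.
\end{description}}

\end{document}
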